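# Complexity of a Krylov Byrd–Omojokun algorithm for stochastic optimization with degenerate equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a stochastic objective subject to deterministic equality constraints whose Jacobian may lose rank. Known complexity bounds in this setting control a KKT residual, which can vanish along a sequence converging to a nonstationary point. We give an efficient algorithm that attains stationarity with respect to the tangent cone of the feasible set, whether or not Lagrange multipliers exist. Suppose that the rank deficiency is at most $\nu$ and that the distance to the feasible set is $\mathcal O(\|c(x)\|^{1/s})$ for some $s<3$. For fixed $\nu$ and $s$, the algorithm uses $\mathcal O(\epsilon^{-4})$ stochastic gradients and $\mathrm{poly}(1/\epsilon)\log n$ Hessian-vector products of the constraints. Its remaining work is nearly linear in the number $n$ of variables. For $s=2$ the number of products is $\tilde{\mathcal O}(\epsilon^{-2\nu-2}\log n)$, so a rank deficiency of one leaves the usual $\epsilon^{-4}$ oracle complexity unchanged up to logarithms. The problem becomes NP-hard if $\nu$ is unrestricted or if $s=3$, and deterministic methods need $\Omega(n)$ oracle calls. The main tool is a compression theorem: a small sum of random Krylov spaces approximately reproduces the whole nonconvex range of a fixed number of quadratic functions.

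## 1. Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x,\omega)]\quad\text{s.t.}\quad c(x)=0, \tag{1.1}
$$

where $c:\mathbb R^n\to\mathbb R^m$ is evaluated exactly and $\nabla f$ is sampled. We allow the Jacobian $J$ of $c$ to be rank deficient at feasible points. This occurs at singular configurations of mechanisms, at loadability limits of power networks, and where two branches of a switching constraint meet.

Under the linear independence constraint qualification (LICQ), stochastic sequential quadratic programming (SQP) reduces the KKT residual to $\epsilon$ with about $\epsilon^{-4}$ samples [9, 22]. This is the optimal order for unconstrained problems [2]. Recent penalty and augmented Lagrangian methods also rely on regularity conditions [7, 8], which Lu, Mei and Xiao [18] weaken to a Łojasiewicz-type inequality.

For rank-deficient Jacobians, Berahas, Curtis, O'Neill and Robinson [4] use the Byrd–Omojokun step decomposition [21]. O'Neill and Tang [23] prove complexity bounds for this strategy without a constraint qualification. When the merit parameter stays away from zero, their ITSQP method needs $\mathcal O(\epsilon^{-4})$ iterations to make $\|\nabla f+J^Ty\|$ smaller than $\epsilon$.

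Without a constraint qualification, however, this residual may say nothing about (1.1). Consider, near the origin of $\mathbb R^2$,

$$
f(x)=-x_1-3x_2,\qquad c(x)=(x_1x_2,\;x_2^2). \tag{1.2}
$$

The feasible set is the line $x_2=0$. Since $f$ has slope $-1$ along it, no point is stationary. Off the line $J$ is invertible, so the residual and the tangential step are both zero. Started at $(0,-1)$ with exact normal steps, ITSQP moves along the $x_2$-axis to the origin with a constant merit parameter and zero residual.

Second-order information does not remove the difficulty. The point $\rho^{-1/3}(1,1)$ is a strict local minimizer of $f+\frac\rho2\|c\|^2$, with Hessian $\rho^{1/3}\left(\begin{smallmatrix}1&2\\2&7\end{smallmatrix}\right)$, and it also tends to the origin as $\rho\to\infty$.

The condition that remains meaningful is *geometric stationarity*: no direction tangent to the feasible set is a descent direction. It can be reached when exact projections are available [20], and on special sets such as bounded-rank matrices [17]. We ask when it can be reached efficiently from the equations $c(x)=0$ alone.

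### 1.1 Contributions

Two parameters govern the answer. One is the rank deficiency $\nu$ of $J$. The other is the exponent $s$ in the error bound $\operatorname{dist}(x,\{c=0\})^s\le\kappa\|c(x)\|$. Example (1.2) has $\nu=s=2$.

- **Geometric stationarity at low cost.** For fixed $\nu$ and $s<3$, our algorithm needs $\mathcal O(\epsilon^{-4})$ samples and $\mathrm{poly}(1/\epsilon)\log n$ calls to a constraint oracle that never forms a Hessian (Theorem 4.5).
- **Compression of quadratic maps.** The tangential subproblem is nonconvex and has to be solved globally. We show that it can be restricted to a subspace whose dimension is logarithmic in $n$ (Theorem 4.3). This also gives a nearly linear time approximation algorithm for quadratic programs with any fixed number of quadratic constraints (Corollary 4.6).
- **Limits.** Randomization is necessary for an oracle complexity sublinear in $n$ (Theorem 5.1). Dropping either the bound on $\nu$ or the condition $s<3$ makes the problem NP-hard (Theorem 5.2).

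| Algorithm | Assumption | Guarantee | Samples | Constraint oracle calls |
|---|---|---|---|---|
| TSSQP [22] | LICQ | KKT residual | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4})$ |
| ITSQP [23] | merit parameter bounded below | KKT residual | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4})$ |
| This paper | $\nu=1$, $s=2$ | geometric | $\mathcal O(\epsilon^{-4})$ | $\tilde{\mathcal O}(\epsilon^{-4}\log n)$ |
| This paper | $\nu$ fixed, $s=2$ | geometric | $\mathcal O(\epsilon^{-4})$ | $\tilde{\mathcal O}(\epsilon^{-2\nu-2}\log n)$ |
| This paper | $\nu$ fixed, $s<3$ | geometric | $\mathcal O(\epsilon^{-4})$ | $\mathrm{poly}(1/\epsilon)\log n$ |

*Table 1. Complexity bounds for (1.1). Our rows also assume Lipschitz second derivatives of $c$, Hessian-vector products, and a start in a fixed neighborhood of the feasible set.*

Several ingredients come from earlier work. Feng and Schnabel [11] add second-order terms to the constraint model when $J$ is rank deficient, and the theory of 2-regularity [15] describes tangent cones through such terms. Optimality measures based on globally minimizing a model over a ball appear in [6].

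Quadratic programs with a fixed number of quadratic constraints, one of them strictly convex, are solvable in polynomial time [3, 5, 13]. The nearly linear time algorithms known to us [14, 16] use hidden convexity, which already fails for two constraints. Our proof uses instead the fact that the Lagrangian Hessian has few negative eigenvalues at a minimizer, an idea present in [26] and, in topological form, in [1]. Subspaces spanned by low eigenvectors of a parametric matrix are used in [25] to approximate its smallest eigenvalue.

### 1.2 Organization

Section 2 states the assumptions and the algorithm. Section 3 analyzes it for any sufficiently rich tangential subspace, and Section 4 constructs a small such subspace. Section 5 proves the hardness results, and Section 6 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of linear and bilinear maps. The pseudoinverse of $A$ is $A^+$, and $P_S$ is the orthogonal projector onto a subspace $S$. The eigenvalues of a symmetric matrix $H$ are $\lambda_1(H)\le\lambda_2(H)\le\cdots$, and $H|_W$ is the restriction of its quadratic form to a subspace $W$. We set

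$$\mathcal K_\ell(A,W)=W+AW+\cdots+A^\ell W.$$

The symbol $\tilde{\mathcal O}$ hides logarithms of the accuracy. Dependence on $n$ and $m$ is always displayed.

## 2. Problem Statement and Algorithm Description

Let $\mathcal C=\{x:c(x)=0\}$ be nonempty, and let $\mathcal X=\{x:\operatorname{dist}(x,\mathcal C)\le\bar r\}$ for some $\bar r\in(0,1]$. All constants below are positive.

**Assumption 2.1.** On $\mathcal X$, the gradient $\nabla f$ is $L$-Lipschitz and bounded by $\kappa_g$. The map $c$ is twice differentiable there, with $\|J\|\le\kappa_J$ and $\|c''\|\le\Gamma$, and $c''$ is $\Gamma_2$-Lipschitz. Moreover, $f(x_0)-\inf_{\mathcal C}f\le\Delta$.

**Assumption 2.2.** There are an integer $\nu\in[1,m]$ and an exponent $s\in[2,3)$ such that, for every $x\in\mathcal X$:

1. $J(x)$ has at least $m-\nu$ singular values of size at least $\sigma$;
2. $\operatorname{dist}(x,\mathcal C)^s\le\kappa\|c(x)\|$.

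Part 1 is vacuous for $\nu=m$. An error bound with exponent below 2 implies part 2 with $s=2$. The exponent $s=2$ covers equations such as $x_1x_2=0$ and $x_1^2=0$, and it holds locally for 2-regular maps [15]. The assumption does not imply that multipliers exist, as $f=x_1$, $c=x_1^2$ shows.

**Assumption 2.3.** At any $x\in\mathcal X$ we can draw independent unbiased estimates $g$ of $\nabla f(x)$ with $\mathbb E\|g-\nabla f(x)\|^2\le M$.

A *constraint oracle call* returns either $(c(x),J(x))$ or a Hessian-vector product $\nabla^2(y^Tc)(x)\,w$ for given $y$ and $w$. By automatic differentiation, such a product costs a constant multiple of one gradient of $y^Tc$.

For $z\in\mathcal C$, let $N_{\mathcal C}(z)$ be the polar of the Bouligand tangent cone of $\mathcal C$ at $z$. If $z$ is a local minimizer of a differentiable function $\phi$ on $\mathcal C$, then $-\nabla\phi(z)\in N_{\mathcal C}(z)$ [24, Theorem 6.12]. Define

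$$
\chi(z)=\operatorname{dist}\big(-\nabla f(z),N_{\mathcal C}(z)\big),\qquad
\chi_\epsilon(x)=\inf\{\chi(z):z\in\mathcal C,\ \|z-x\|<\epsilon\},
$$

with $\inf\emptyset=\infty$. Every unit tangent direction $d$ at $z$ satisfies $-\nabla f(z)^Td\le\chi(z)$.

We call a random point $\hat x$ **$\epsilon$-stationary** if $\mathbb E[\chi_\epsilon(\hat x)]\le\epsilon$. This is the near-stationarity criterion of nonsmooth optimization [10], applied to $f$ restricted to $\mathcal C$. It does not depend on the equations that describe $\mathcal C$. Under LICQ, $\chi(z)=\min_y\|\nabla f(z)+J(z)^Ty\|$.

### 2.1 Step computation and algorithm

Fix a point $x$, a gradient estimate $g$ and a radius $r$. Write $c$, $J$ and $c''$ for the values at $x$, and put

$$
\kappa_1=\Gamma_2+\Gamma^2/\sigma,\qquad \kappa_2=(3\sqrt\nu+16)\kappa_1,\qquad h(r)=(\kappa\kappa_2r^3)^{1/s}.
$$

Let $[U_1\ U_2]$ be an orthogonal matrix of left singular vectors of $J$, where $U_1$ corresponds to the $m-\nu$ largest singular values. Set $J_1=U_1^TJ$ and $J_2=U_2^TJ$. Then

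$$
J_1J_1^+=I,\qquad \|J_1^+\|\le1/\sigma,\qquad J_2J_1^+=0. \tag{2.1}
$$

Let $P=I-J_1^+J_1$ be the projector onto $\operatorname{Null}(J_1)$.

The *normal component* solves the well-conditioned linearized equations:

$$v=-J_1^+U_1^Tc.$$

The remaining $\nu$ equations are modeled to second order:

$$
T(d)=c+Jd+\tfrac12c''[d,d],\qquad q(u)=U_2^TT(v+u).
$$

Given a subspace $V\subseteq\operatorname{Null}(J_1)$, the *tangential component* comes from

$$
\min_{u\in V}\ g^Tu\quad\text{s.t.}\quad\|u\|^2\le2r^2,\quad\|q(u)\|_\infty\le2\kappa_1r^3. \tag{2.2}
$$

We solve this problem inexactly, with tolerance $\bar\epsilon=\epsilon/250$.

**Termination Test.** The solver either certifies that (2.2) is infeasible, or returns $u\in V$ with

$$
\|u\|\le2r,\qquad\|q(u)\|_\infty\le3\kappa_1r^3, \tag{2.3}
$$

and $g^Tu\le g^Tu'+\bar\epsilon r$ for every $u'$ feasible in (2.2).

In the first case we set $x^+=x$. In the second we add a *second-order correction*:

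$$
w=-J_1^+U_1^Tc(x+v+u),\qquad x^+=x+v+u+w. \tag{2.4}
$$

We call $V$ **adequate** if, for every $u'\in\operatorname{Null}(J_1)$ with $\|u'\|\le r$, there is $u\in V$ with

$$
\|u\|\le\sqrt2\,r,\qquad g^Tu=g^Tu',\qquad\|q(u)-q(u')\|\le\kappa_1r^3. \tag{2.5}
$$

The whole null space is adequate. Section 4 provides a much smaller choice.

For $0<\epsilon\le\kappa_g$, we use the radius

$$
r=\min\left\{\frac{\bar r}5,\ \bar\epsilon,\ \frac{\bar\epsilon}L,\ \frac{\sigma\bar\epsilon}{5\kappa_g\Gamma},\ \left(\frac{\bar\epsilon^{\,s}}{\kappa\kappa_2\kappa_g^s}\right)^{1/(3-s)}\right\}. \tag{2.6}
$$

The last term ensures that $\kappa_gh(r)\le\bar\epsilon r$, and this is where $s<3$ is needed. The other parameters are

$$
K=\left\lceil\frac{\Delta}{\bar\epsilon r}\right\rceil,\qquad
N=\left\lfloor\frac{\bar\epsilon}{Lr}\right\rfloor,\qquad
\alpha=\frac{\bar\epsilon}{5\kappa_g}.
$$

**Algorithm 1.** For $k=0,\dots,K-1$:

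1. If $N$ divides $k$, average $\lceil M/\bar\epsilon^2\rceil$ stochastic gradients at $x_k$, and let $g_k$ be the projection of the average onto the ball of radius $\kappa_g$. Otherwise set $g_k=g_{k-1}$.
2. Compute the normal component at $x_k$.
3. Choose a subspace $V_k$ that, conditionally on the past and on $g_k$, is adequate with probability at least $1-\alpha$.
4. Solve (2.2) until the Termination Test holds, and set $x_{k+1}=x^+$.

Return $\hat x$, drawn uniformly from $x_0,\dots,x_{K-1}$.

## 3. Convergence Analysis

### 3.1 Local model and preliminary results

The first lemma compares the model with the feasible set in both directions.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\operatorname{dist}(x,\mathcal C)\le r\le\min\{\bar r/5,\sigma/(4\Gamma)\}$.*

*(a) If $z\in\mathcal C$ and $\|z-x\|\le r$, then $u_z=P(z-x)$ satisfies*

$$
\|u_z\|\le r,\qquad\|z-x-v-u_z\|\le\frac{\Gamma r^2}{2\sigma},\qquad\|q(u_z)\|\le\kappa_1r^3.
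$$

*(b) If $u\in\operatorname{Null}(J_1)$ satisfies (2.3), then (2.4) gives*

$$
\|w\|\le\frac{4\Gamma r^2}{\sigma},\quad\|x^+-x\|\le4r,\quad\|c(x^+)\|\le\kappa_2r^3,\quad\operatorname{dist}(x^+,\mathcal C)\le h(r).
$$

*Proof.* The ball of radius $4r$ about $x$ lies in $\mathcal X$, and it contains all points used below.

(a) Put $d=z-x$ and $d'=v+u_z$. Since $c(z)=0$, Taylor's theorem gives

$$\|c+Jd\|\le\Gamma r^2/2,\qquad\|T(d)\|\le\Gamma_2r^3/6.$$

We have $d-d'=J_1^+U_1^T(c+Jd)$. By (2.1), $\|d-d'\|\le\Gamma r^2/(2\sigma)\le r$ and $J_2(d-d')=0$. Therefore

$$
\|q(u_z)\|\le\|T(d)\|+\tfrac12\big\|c''[d-d',d+d']\big\|
\le\frac{\Gamma_2r^3}6+\frac{3\Gamma^2r^3}{4\sigma}\le\kappa_1r^3.
$$

(b) A point $z$ as in (a) exists. Since $v\perp u_z$, we get $\|v\|\le\|d'\|\le2r$.

Now put $d=v+u$, so that $\|d\|^2\le8r^2$. Because $U_1^T(c+Jd)=0$, we have $\|U_1^Tc(x+d)\|\le4\Gamma r^2$. Hence $\|w\|\le4\Gamma r^2/\sigma\le r$ and $\|x^+-x\|\le4r$.

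By (2.1), $Jw=-U_1U_1^Tc(x+d)$. On the segment from $x+d$ to $x^+$, the Jacobian differs from $J$ by at most $4\Gamma r$. Thus

$$
\|c(x^+)\|\le\|U_2^Tc(x+d)\|+4\Gamma r\|w\|
\le3\sqrt\nu\,\kappa_1r^3+\frac{27}{6}\Gamma_2r^3+\frac{16\Gamma^2}{\sigma}r^3\le\kappa_2r^3.
$$

The error bound gives the last claim. ∎

It follows that a step is almost as good as the best feasible step of length at most $r$.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold, let $r$ be given by (2.6), and suppose that $\operatorname{dist}(x,\mathcal C)\le r$ and $\|g\|\le\kappa_g$. If $V$ is adequate with probability at least $1-\alpha$, then*

$$
\mathbb E[g^T(x^+-x)]\le\min\{g^T(z-x):z\in\mathcal C,\ \|z-x\|\le r\}+3\bar\epsilon r.
$$

*Proof.* Let $z$ attain the minimum. If $V$ is adequate, Lemma 3.1(a) and (2.5) give a feasible point of (2.2) with value $g^Tu_z$. The solver then returns $u$ with $g^Tu\le g^Tu_z+\bar\epsilon r$. By Lemma 3.1 and (2.6),

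$$
g^T(x^+-x)\le g^T(z-x)+\bar\epsilon r+\frac{9\kappa_g\Gamma r^2}{2\sigma}\le g^T(z-x)+2\bar\epsilon r.
$$

If $V$ is not adequate, we still have $g^T(x^+-z)\le5\kappa_gr$. The claim follows from $5\kappa_g\alpha=\bar\epsilon$. ∎

When $\operatorname{dist}(x,\mathcal C)\le r$, define

$$
\psi(x)=\frac1r\max\{-\nabla f(x)^T(z-x):z\in\mathcal C,\ \|z-x\|\le r\}.
$$

A perturbation argument in the style of Ekeland's principle relates $\psi$ to stationarity.

**Lemma 3.3.** *Let Assumption 2.1 hold, let $r$ be given by (2.6), and suppose that $\operatorname{dist}(x,\mathcal C)\le h(r)$. Then $\chi_\epsilon(x)\le6\psi(x)+13\bar\epsilon$.*

*Proof.* Let $z_0$ be a feasible point nearest to $x$. By (2.6), $\kappa_g\|z_0-x\|\le\bar\epsilon r$ and $\|z_0-x\|\le r/2$. In particular, $\eta:=\psi(x)+2\bar\epsilon\ge\bar\epsilon$.

Minimize

$$\phi(z)=\nabla f(x)^T(z-x)+\frac{3\eta}{r}\|z-x\|^2$$

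over the compact set $\{z\in\mathcal C:\|z-x\|\le r\}$. We have $\phi(z_0)\le\frac74\eta r$, whereas $\phi\ge2\eta r$ at feasible points at distance exactly $r$ from $x$.

A minimizer $z$ therefore satisfies $\|z-x\|<r\le\epsilon$, so it is a local minimizer of $\phi$ on $\mathcal C$. Hence $-\nabla\phi(z)\in N_{\mathcal C}(z)$, and

$$\chi(z)\le\|\nabla f(z)-\nabla\phi(z)\|\le Lr+6\eta\le6\psi(x)+13\bar\epsilon.\qquad∎$$

### 3.2 Iteration and sample complexity

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold, and let $x_0\in\mathcal X$ satisfy $\|c(x_0)\|\le\kappa_2r^3$. Then every iterate of Algorithm 1 satisfies $\|c(x_k)\|\le\kappa_2r^3$, and the output is $\epsilon$-stationary. The number of stochastic gradients is at most*

$$2\left(1+\frac{M}{\bar\epsilon^2}\right)\left(1+\frac{L\Delta}{\bar\epsilon^2}\right).$$

*Proof.* By Lemma 3.1(b) and induction, every realization satisfies

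$$\|c(x_k)\|\le\kappa_2r^3,\qquad\operatorname{dist}(x_k,\mathcal C)\le h(r)\le r,\qquad\|x_{k+1}-x_k\|\le4r.$$

Let $e_k=g_k-\nabla f(x_k)$. When $g_k$ is refreshed, $\mathbb E\|e_k\|\le\bar\epsilon$, because projecting onto a ball that contains $\nabla f(x_k)$ cannot increase the error. Before the next refresh, the gradient changes by at most $4LrN\le4\bar\epsilon$. So $\mathbb E\|e_k\|\le5\bar\epsilon$ for all $k$.

By smoothness,

$$f(x_{k+1})\le f(x_k)+g_k^T(x_{k+1}-x_k)+4r\|e_k\|+8Lr^2.$$

The minimum in Lemma 3.2 is at most $-r\psi(x_k)+r\|e_k\|$. Taking expectations and using $Lr\le\bar\epsilon$, we obtain

$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-r\,\mathbb E\psi(x_k)+(25+3+8)\bar\epsilon r.$$

Also $f(x_K)\ge\inf_{\mathcal C}f-\kappa_gh(r)\ge\inf_{\mathcal C}f-\bar\epsilon r$. Summing over $k$ gives

$$\mathbb E\psi(\hat x)\le\frac{\Delta+\bar\epsilon r}{Kr}+36\bar\epsilon\le38\bar\epsilon.$$

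Lemma 3.3 now yields $\mathbb E\chi_\epsilon(\hat x)\le241\bar\epsilon\le\epsilon$.

Finally, $N\ge\max\{1,\bar\epsilon/(2Lr)\}$, so the number of batches is $\lceil K/N\rceil\le2+2L\Delta/\bar\epsilon^2$. ∎

The required starting point can be computed from a neighborhood of $\mathcal C$ that does not depend on $\epsilon$. Let

$$r_*=\min\left\{\bar r/5,\ \sigma/(4\Gamma),\ (2^s\kappa\kappa_2)^{-1/(3-s)}\right\}.$$

The radius in (2.6) satisfies $r\le r_*$.

**Corollary 3.5.** *Let Assumptions 2.1 and 2.2 hold. From any point within $r_*$ of $\mathcal C$, an expected $\mathcal O(1+\log(r_*/r))$ steps produce a point $x_0$ as in Theorem 3.4. They increase $f$ by at most $12\kappa_gr_*$.*

*Proof.* Take steps with $g=0$ and radii $r_i=\max\{r,2^{-i}r_*\}$. Repeat each step until the solver returns a vector, and stop after the step with radius $r$.

If the current point is within $r_i$ of $\mathcal C$, then (2.2) is feasible whenever $V$ is adequate. So each radius takes at most two trials in expectation. The new point is within $h(r_i)\le r_i/2\le r_{i+1}$ of $\mathcal C$. The total length of the steps is at most $4\sum_ir_i\le12r_*$. ∎

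## 4. The Krylov Version of the Algorithm

Taking $V=\operatorname{Null}(J_1)$ would require full Hessians and a nonconvex global optimization in up to $n$ variables at every iteration. We now remove both costs.

### 4.1 Compression of quadratic maps

This subsection is independent of (1.1). Let $A_1,\dots,A_\nu$ be symmetric $n\times n$ matrices, and write

$$A(y)=\sum_iy_iA_i,\qquad Q(u)=(u^TA_1u,\dots,u^TA_\nu u).$$

Assume that $\|A(y)\|\le\|y\|$ for all $y$. Let $S\subseteq\mathbb R^n$ be a subspace of dimension at most $\nu+1$. Given $\delta,\alpha\in(0,\frac12]$, set

$$j=2\nu+3,\qquad\zeta=\frac{\delta}{4j},\qquad\ell=\left\lceil C_\nu\,\delta^{-1/2}\log\frac n{\alpha\delta}\right\rceil,$$

where $C_\nu$ is a sufficiently large constant depending only on $\nu$.

Let $\mathcal Y$ be a $(\zeta/2)$-net of the unit sphere of $\mathbb R^\nu$ with $\mathcal O(\delta^{1-\nu})$ points. Draw an $n\times j$ matrix $\Omega$ with independent standard normal entries, and define

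$$
V=\sum_{y\in\mathcal Y}\mathcal K_\ell\big(A(y),\,S+\operatorname{Range}\Omega\big). \tag{4.1}
$$

For $\nu=1$ this is a single block Krylov space. In general, $\dim V$ and the number of matrix-vector products needed to compute $V$ and all the $A_i|_V$ are bounded by

$$
D=\mathcal O\left(\delta^{1/2-\nu}\log\frac n{\alpha\delta}\right). \tag{4.2}
$$

If $n\le j$, then $V=\mathbb R^n$ almost surely and there is nothing to prove. We therefore assume $n>j$.

The first lemma is a standard gap-free estimate for block Krylov methods; compare [19].

**Lemma 4.1.** *Let $H$ be a fixed symmetric matrix of order $n+1$ with $\|H\|\le8$. Let $G$ be an $(n+1)\times j$ standard Gaussian matrix, and let $\alpha'\in(0,\frac12]$. Suppose that $\ell\ge C\zeta^{-1/2}\log(n/(\alpha'\zeta))$ for a sufficiently large $C=C(j)$. With probability at least $1-\alpha'$, every subspace $W\supseteq\mathcal K_\ell(H,\operatorname{Range}G)$ satisfies*

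$$\lambda_i(H|_W)\le\lambda_i(H)+2\zeta,\qquad i=1,\dots,j.$$

*Proof.* Write $\lambda_i=\lambda_i(H)$. Let $G_i$ consist of the first $i$ columns of $G$, and let $X_i$ contain orthonormal eigenvectors for $\lambda_1,\dots,\lambda_i$.

The matrix $X_i^TG_i$ is square and standard Gaussian. The distance from any of its columns to the span of the others is the absolute value of a standard normal variable. Hence its smallest singular value is at most $t$ with probability at most $i^{3/2}t$. Combining this with Markov's inequality for $\|G\|_F^2$, we find that with probability at least $1-\alpha'$,

$$\|G\|\,\|(X_i^TG_i)^{-1}\|\le R:=C'(j)\sqrt n\,(\alpha')^{-3/2}\qquad\text{for all }i\le j.$$

Fix $i$. Let $p(\lambda)$ be the Chebyshev polynomial of degree $\ell$ evaluated at $1+(\lambda_i+\zeta-\lambda)/8$. Then $|p|\le1$ at eigenvalues above $\lambda_i+\zeta$. At eigenvalues not exceeding $\lambda_i$,

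$$p\ge\Lambda:=\tfrac12\big(1+\sqrt\zeta/2\big)^\ell.$$

The range of $p(H)G_i$ is thus an $i$-dimensional subspace of $W$. For any unit vector in it, the component on eigenvalues above $\lambda_i+\zeta$ has norm at most $R/\Lambda$. Its Rayleigh quotient is therefore at most

$$\lambda_i+\zeta+16R^2/\Lambda^2\le\lambda_i+2\zeta.$$

The Courant–Fischer theorem completes the proof. ∎

Let $\Sigma(H)=\lambda_1(H)+\cdots+\lambda_j(H)$. By Ky Fan's principle, $\Sigma(H)$ is the minimum of $\operatorname{tr}(X^THX)$ over matrices $X$ with $j$ orthonormal columns. Consider the family of bordered matrices

$$
\mathcal H=\left\{\begin{pmatrix}\beta&-b^T\\-b&A(y)\end{pmatrix}:\ |\beta|\le5,\ b\in S,\ \|b\|\le3,\ \|y\|\le1\right\}.
$$

**Lemma 4.2.** *With probability at least $1-\alpha$,*

$$
\Sigma(H|_{\mathbb R\oplus V})\le\Sigma(H)+\delta\qquad\text{for all }H\in\mathcal H. \tag{4.3}
$$

*Proof.* Every member of $\mathcal H$ has norm at most 8. Restrict $y$ to the form $\tau y_0$ with $y_0\in\mathcal Y$, and restrict $\tau\in[0,1]$, $\beta$ and $b$ to fine grids. This gives a subfamily $\mathcal H_0$ of size $\mathcal O(\delta^{-2\nu-2})$ that approximates every member of $\mathcal H$ within $\zeta$ in norm.

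Let $G$ be $\Omega$ with an independent Gaussian row added on top. A matrix $H\in\mathcal H_0$ maps $(\theta,w)$ to a vector whose second block is $-\theta b+\tau A(y_0)w$. Since $b\in S$, induction on the degree gives

$$\mathcal K_\ell(H,\operatorname{Range}G)\subseteq\mathbb R\oplus V.$$

Apply Lemma 4.1 to each $H\in\mathcal H_0$ with $\alpha'=\alpha/|\mathcal H_0|$, and take a union bound. By Weyl's inequality, every $H\in\mathcal H$ then satisfies $\lambda_i(H|_{\mathbb R\oplus V})\le\lambda_i(H)+4\zeta$ for $i\le j$. Summing over $i$ gives (4.3). ∎

Smallest eigenvalues alone describe only the convex hull of the range of $Q$. The next theorem shows that (4.3), which involves $j$ eigenvalues, preserves the range itself.

**Theorem 4.3 (Compression).** *With probability at least $1-\alpha$, the subspace (4.1) has the following property. For every $u'\in\mathbb R^n$ with $\|u'\|\le1$, there is $\hat u\in V$ such that*

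$$
\|\hat u\|\le\sqrt2,\qquad P_S\hat u=P_Su',\qquad\|Q(\hat u)-Q(u')\|\le\delta\big(10+6\log_2(1/\delta)\big).
$$

*Proof.* Assume (4.3) and fix $u'$. Put $a=P_Su'$ and $\Pi=I-P_V$. Since $S\subseteq V$, we have $\Pi a=0$ and $P_S\Pi=0$.

We move $u'$ toward $V$ by increasing a penalty on the distance to $V$. Let $\varphi(\xi)=\sqrt{\delta^2+\|\xi-Q(u')\|^2}$ for $\xi\in\mathbb R^\nu$. For $t>0$, define

$$
\Phi(t)=\min\big\{\varphi(Q(a+z))+t\|\Pi z\|^2:\ z\in S^\perp,\ \|z\|\le1\big\}. \tag{4.4}
$$

Steps 1–3 show that, for every $t>0$, each minimizer $z$ satisfies

$$
t\|\Pi z\|^2\le3\delta. \tag{4.5}
$$

*Step 1: optimality conditions.* Put $u=a+z$ and $y=\nabla\varphi(Q(u))$. Then $\|u\|\le\sqrt2$ and $\|y\|\le1$. The constraint $\|z\|^2\le1$ has a nonzero gradient when it is active. So there is a multiplier $\mu\ge0$, which is zero unless $\|z\|=1$, such that

$$B:=A(y)+t\Pi+\mu I\qquad\text{satisfies}\qquad b:=Bu\in S.$$

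If $\mu>0$, then $z^Tb=0$ gives $\mu=-z^TA(y)u-t\|\Pi z\|^2\le\sqrt2$. In either case, $b=P_SA(y)u+\mu a$ has norm at most $2\sqrt2$.

The Hessian of the Lagrangian of (4.4) is $2B+Q'(u)^T\nabla^2\varphi(Q(u))\,Q'(u)$. The second-order necessary condition therefore gives

$$w^TBw\ge0\qquad\text{whenever }w\in S^\perp,\quad z^Tw=0,\quad Q'(u)w=0.$$

These conditions define a subspace of codimension at most $(\nu+1)+1+\nu=j-1$. Hence $B$ has at most $j-1$ negative eigenvalues.

*Step 2: the minimizer is a low eigenvector.* Set $\beta=b^Tu-\mu$. Since $b^Tu=b^Ta$, we have $|\beta|\le3\sqrt2<5$. Let $H\in\mathcal H$ be the matrix with parameters $(\beta,b,y)$, and let $\tilde\Pi=\operatorname{diag}(0,\Pi)$. Then

$$
H+t\tilde\Pi+\mu I=\begin{pmatrix}u^TBu&-u^TB\\-Bu&B\end{pmatrix}.
$$

The quadratic form of this matrix at $(\theta,w)$ is $(w-\theta u)^TB(w-\theta u)$. So the matrix has at most $j-1$ negative eigenvalues, and it annihilates $(1,u)$.

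We can therefore choose orthonormal eigenvectors for the $j$ smallest eigenvalues of $H+t\tilde\Pi$ that include $(1,u)/\sqrt{1+\|u\|^2}$. Let $X$ be the matrix with these columns.

*Step 3: comparison of eigenvalue sums.* We use Ky Fan's principle twice, and the fact that $\tilde\Pi$ vanishes on $\mathbb R\oplus V$:

$$
\begin{aligned}
\Sigma(H)+\frac{t\|\Pi z\|^2}{1+\|u\|^2}
&\le\operatorname{tr}\big(X^T(H+t\tilde\Pi)X\big)=\Sigma(H+t\tilde\Pi)\\
&\le\Sigma(H|_{\mathbb R\oplus V})\le\Sigma(H)+\delta.
\end{aligned}
$$

Since $1+\|u\|^2\le3$, this proves (4.5).

*Step 4: doubling the penalty.* The choice $z=u'-a$ gives $\Phi(\delta)\le2\delta$. Using a minimizer for $t$ as a trial point for $2t$, we obtain from (4.5) that

$$\Phi(2t)\le\Phi(t)+3\delta.$$

After $\lceil2\log_2(1/\delta)\rceil$ doublings we reach some $t\ge1/\delta$ with

$$\Phi(t)\le\delta\big(5+6\log_2(1/\delta)\big).$$

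A minimizer $z$ for this $t$ satisfies $\|Q(a+z)-Q(u')\|\le\Phi(t)$ and, by (4.5), $\|\Pi z\|\le\sqrt3\,\delta$.

Let $\hat u=P_V(a+z)$. Then $\|\hat u\|\le\sqrt2$ and $P_S\hat u=a$. Moreover,

$$
\|Q(a+z)-Q(\hat u)\|=\max_{\|y\|=1}(\Pi z)^TA(y)(a+z+\hat u)\le2\sqrt6\,\delta\le5\delta.
$$

The triangle inequality gives the stated bound. ∎

**Remark 4.4.** The exponent in (4.2) must grow linearly with $\nu$. To see this, fix a small accuracy $\eta$ and let $\nu\ge3$. Take $n=\Theta(\eta^{-(\nu-2)/2})$ unit vectors $p_l\in\mathbb R^{\nu-1}$ at mutual distance at least $4\sqrt\eta$, and set

$$Q(u)=2^{-1/2}\sum_lu_l^2\,(p_l,1).$$

Suppose $\|Q(u)-Q(e_i)\|\le\eta$, where $e_i$ is a coordinate vector. The last component gives $\|u\|^2\ge\frac12$. The inner product with $(-p_i,1)$ gives $\sum_{l\ne i}u_l^2\le\frac14$. So a subspace $V$ that contains such a vector for every $i$ has $\|P_Ve_i\|^2\ge\frac12$ for all $i$. Hence $\dim V=\operatorname{tr}P_V\ge n/2$.

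### 4.2 Total complexity

We solve the compressed subproblem with the following result of Bienstock [5, Theorem 1.3], which uses the feasibility algorithms of [3, 13].

> Fix $p$. Consider minimizing a quadratic function subject to $p$ quadratic inequalities, at least one of them strictly convex. Given $\eta\in(0,1)$, one can either prove infeasibility or compute a point that violates each inequality by at most $\eta$ and whose value exceeds that of every feasible point by at most $\eta$. The time is polynomial in the bit size of the data and in $\log(1/\eta)$.

Problem (2.2) has $2\nu+1$ quadratic inequalities, one of which is a ball. The gap between (2.2) and (2.3) lets us relax the inequalities slightly and round the data to polynomially many bits. The Termination Test can therefore be met in time polynomial in $\dim V$ and $\log(1/\epsilon)$. Elsewhere we count real arithmetic operations, and we charge the customary $\mathcal O(nm^2)$ for a singular value decomposition.

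In step 3 of Algorithm 1, we apply (4.1) inside the Euclidean space $\operatorname{Null}(J_1)$, with

$$
A(y)=\Gamma^{-1}P\,\nabla^2\big((U_2y)^Tc\big)(x)\,P,\qquad
S=\operatorname{span}\{Pg,P\nabla q_1(0),\dots,P\nabla q_\nu(0)\}. \tag{4.6}
$$

A Gaussian matrix in this space is obtained as $P\Omega$, with $\Omega$ drawn afresh at each iteration. We take the largest $\delta\in\{\frac12,\frac14,\dots\}$ such that

$$\delta\big(10+6\log_2(1/\delta)\big)\le2\kappa_1r/\Gamma.$$

**Theorem 4.5.** *Let the hypotheses of Theorem 3.4 hold with $\nu$ and $s$ fixed, and put $\gamma=s/(3-s)$. With the subspaces given by (4.1) and (4.6), Algorithm 1 returns an $\epsilon$-stationary point, and all iterates satisfy $\|c(x_k)\|=\mathcal O(\epsilon^{3\gamma})$. It uses*

- *$\mathcal O(\epsilon^{-4})$ stochastic gradients,*
- *$\mathcal O(\epsilon^{-1-\gamma})$ evaluations of $c$ and $J$,*
- *$\tilde{\mathcal O}(\epsilon^{-1-\gamma(\nu+1/2)}\log n)$ Hessian-vector products, and*
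- *$nm^2\,\mathrm{poly}(1/\epsilon,\log n)$ further operations.*

*All four bounds are polynomial in the problem constants and their reciprocals. For $s=2$, the second and third are $\mathcal O(\epsilon^{-3})$ and $\tilde{\mathcal O}(\epsilon^{-2\nu-2}\log n)$.*

*Proof.* Assumption 2.1 gives $\|A(y)\|\le\|y\|$. On $\operatorname{Null}(J_1)$ we have

$$q(u)=q(0)+q'(0)u+\tfrac\Gamma2Q(u),$$

and both $g^Tu$ and $q'(0)u$ depend only on $P_Su$.

Given $u'\in\operatorname{Null}(J_1)$ with $\|u'\|\le r$, apply Theorem 4.3 to $u'/r$ and multiply the result by $r$. This gives $u\in V$ with $\|u\|\le\sqrt2r$ and $g^Tu=g^Tu'$, and with

$$\|q(u)-q(u')\|\le\frac\Gamma2r^2\cdot\frac{2\kappa_1r}\Gamma=\kappa_1r^3.$$

So $V$ is adequate with probability at least $1-\alpha$, and Theorem 3.4 applies.

By (2.6), $r=\Theta(\epsilon^\gamma)$. Hence $K=\mathcal O(\epsilon^{-1-\gamma})$ and $1/\delta=\tilde{\mathcal O}(\epsilon^{-\gamma})$. Each iteration evaluates $c$ at most twice and $J$ once. It uses $\mathcal O(D)$ Hessian-vector products, where (4.2) gives

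$$D=\tilde{\mathcal O}(\epsilon^{-\gamma(\nu-1/2)}\log n).$$

Its remaining work is $\mathcal O(nm^2+nmD+nD^2)$, plus the solution of (2.2) in dimension at most $D$. Multiplying by $K$ proves the bounds. ∎

The compression theorem also applies directly to quadratically constrained quadratic programs. The case $\nu=1$ below includes the Celis–Dennis–Tapia problem.

**Corollary 4.6.** *Fix $\nu$. For $i=0,\dots,\nu$, let $q_i(x)=x^TA_ix+b_i^Tx+c_i$ with $\|A_i\|,\|b_i\|,|c_i|\le1$. Suppose that*

$$q_*=\min\{q_0(x):\|x\|\le1,\ q_i(x)\le0\text{ for }1\le i\le\nu\}$$

*is finite. With probability at least $1-\alpha$, one can compute $x$ with*

$$\|x\|^2\le1+\eta,\qquad q_i(x)\le\eta\ \ (1\le i\le\nu),\qquad q_0(x)\le q_*+\eta.$$

*This takes $\tilde{\mathcal O}(\eta^{-\nu-3/2}\log(n/\alpha))$ matrix-vector products and $n\,\mathrm{poly}(1/\eta,\log(n/\alpha))$ further operations.*

*Proof.* Apply Theorem 4.3 to the $\nu+2$ matrices $A_0,\dots,A_\nu,I$, each divided by $\sqrt{\nu+2}$. Take $S=\operatorname{span}\{b_0,\dots,b_\nu\}$, and let $\delta$ be a small multiple of $\eta/\log(2/\eta)$.

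Then $V$ contains a point at which $\|x\|^2$ and every $q_i$ are within $\eta/2$ of their values at a minimizer. Relax the constraints by $\eta/2$, restrict the problem to $V$, and solve it to accuracy $\eta/2$ by [5]. ∎

## 5. Limits of Efficient Algorithms

In this section the objective is known explicitly, there is no noise, and the starting point is feasible.

### 5.1 Case I: Deterministic algorithms

**Theorem 5.1.** *Let $\epsilon\le\frac12$ and $n\ge4$. There is a class of problems with $m=\nu=1$, $s=2$ and absolute problem constants on which every deterministic algorithm needs more than $n/2-1$ constraint oracle calls, in the worst case, to return an $\epsilon$-stationary point.*

*Proof.* Let $f(x)=-\sin x_1$, and start at the origin. Consider the constraints

$$c^0(x)=\|x\|^2,\qquad c^e(x)=\|x\|^2-2(e^Tx)^2\quad(\|e\|=1).$$

The error bound with $s=2$ and $\kappa=1$ is clear for $c^0$. For $c^e$, put $a=|e^Tx|$ and $b=\|x-ee^Tx\|$. Then

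$$\operatorname{dist}(x,\mathcal C)^2=(a-b)^2/2\le|a^2-b^2|=|c^e(x)|.$$

On $c^0$ the feasible set is $\{0\}$, so the output satisfies $\|\hat x\|<\epsilon$. Suppose the algorithm makes at most $n/2-1$ calls on this instance. Choose $e$ orthogonal to the first coordinate axis, to all query points, and to all vectors used in Hessian-vector products. The oracle for $c^e$ gives the same answers, so the output is the same.

Let $z$ be feasible for $c^e$ with $\|z-\hat x\|<\epsilon$. Then $\|z\|<1$. Since $e$ is orthogonal to the first coordinate axis, $|z_1|\le\|z\|/\sqrt2<1/\sqrt2$.

If $z\ne0$, the normal cone at $z$ is a line at angle $\pi/4$ to $e$. Its angle to the first coordinate axis is therefore at least $\pi/4$. If $z=0$, the normal cone is $\{0\}$. In both cases,

$$\chi(z)\ge\frac{\cos(1/\sqrt2)}{\sqrt2}>0.53.$$

So $\hat x$ is not $\epsilon$-stationary for $c^e$. ∎

### 5.2 Case II: Unrestricted rank deficiency, or exponent three

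**Theorem 5.2.** *Consider problems with a linear objective and explicit polynomial constraints that satisfy Assumptions 2.1 and 2.2 with either*

*(a) $s=2$ and no restriction on $\nu$, or*

*(b) $\nu=3$ and the exponent $s=3$ in place of $s<3$.*

*Unless $\mathrm{NP}=\mathrm{RP}$, neither class admits a randomized algorithm that returns an $\epsilon$-stationary point in time polynomial in the input size, $1/\epsilon$, and the problem constants and their reciprocals.*

*Proof.* We reduce from one-in-three satisfiability without negations, which is NP-complete [12, Problem LO4]. An instance is a 0–1 matrix $B$ with $p$ columns and three ones in each row. A solution is a vector $\xi\in\{\pm1\}^p$ with $B\xi+\mathbf1=0$. Below, $\lesssim$ hides factors polynomial in the size of $B$.

*The instances.* Both have variables $\tau,w\in\mathbb R$ and $u\in\mathbb R^p$, the objective $f=-\tau$, and the constraint $\tau^2+w^2-1=0$. For (a), add the constraints

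$$u_i^2-\tau^2=0\quad(1\le i\le p),\qquad Bu+\tau\mathbf1=0.$$

For (b), let $Y$ be a $p\times p$ matrix whose diagonal entries equal $\tau$ and whose other entries are new variables. Add the three constraint functions

$$
\begin{aligned}
c_1&=\|u\|^2-p\tau^2,\\
c_2&=\|Y\|_F^2-p^2\tau^2,\\
c_3&=2p^2\tau^3-2u^TYu+\tau\|Bu+\tau\mathbf1\|^2.
\end{aligned}
$$

Expanding the squares gives the identity

$$
\|uu^T-\tau Y\|_F^2+\tau^2\|Bu+\tau\mathbf1\|^2=c_1(c_1+2p\tau^2)+\tau^2c_2+\tau c_3. \tag{5.1}
$$

In both instances, $\mathcal C$ contains two *base points*, with $w=\pm1$ and all other variables zero. We start at one of them. Apart from these, $\mathcal C$ consists of one ellipse through the base points for each solution $\xi$:

$$u=\tau\xi,\qquad\tau^2+w^2=1,\qquad\text{and, in (b), }\ Y=\tau\xi\xi^T.$$

For (b), this description follows from (5.1).

Take $\bar r=\frac12$. The constants in Assumption 2.1 are then polynomially bounded. The gradient of $\tau^2+w^2-1$ has norm at least 1 on $\mathcal X$, so instance (b), which has four constraints, has $\nu=3$ and $\sigma=1$.

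*The error bounds.* Let $\eta$ be the norm of the constraint vector at a point of $\mathcal X$. We may assume that $0<\eta\le1$. Note that $|\tau|\le2$ and that $(\tau,w)$ is within $\eta$ of the unit circle.

In (a), choose signs $\xi_i$ with $|u_i-\tau\xi_i|\le\sqrt\eta$. If $\xi$ is a solution, the distance to its ellipse is $\lesssim\sqrt\eta$. Otherwise $|\tau|\le\|\tau(B\xi+\mathbf1)\|\lesssim\sqrt\eta$, and the distance to a base point is $\lesssim\sqrt\eta$.

In (b), let $\Lambda\ge1$ be a sufficiently large polynomial in the size of $B$. If $|\tau|\le\Lambda\eta^{1/3}$, then the bounds on $c_1$ and $c_2$ show that the distance to a base point is $\lesssim\Lambda\eta^{1/3}$.

Otherwise, put $\vartheta=(\eta/|\tau|^3)^{1/2}\le\Lambda^{-3/2}$ and divide (5.1) by $\tau^4$. The right side becomes $\lesssim\vartheta^2$, with a factor independent of $\Lambda$. The diagonal entries on the left give $\|u/\tau-\xi\|\lesssim\vartheta$ for some sign vector $\xi$. It follows that

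$$\|Y/\tau-\xi\xi^T\|_F\lesssim\vartheta,\qquad\|B\xi+\mathbf1\|\lesssim\vartheta.$$

By the choice of $\Lambda$, the integer vector $B\xi+\mathbf1$ has norm below 1, so $\xi$ is a solution. The distance to its ellipse is $\lesssim|\tau|\vartheta+\eta\le2\eta^{1/3}$. Thus $\kappa$ is polynomially bounded in both instances.

*The decision.* Take $\epsilon=1/(4(p+2))$. If there is no solution, $\mathcal C$ consists of the base points. An $\epsilon$-stationary output then has $|\tau|<\frac14$ almost surely.

If there is a solution, every feasible point lies on an ellipse. Where $|\tau|\le\frac12$, the tangent vector of that ellipse with $\tau$-component 1 has norm at most $p+2$. So $\chi\ge1/(p+2)$ at such points. By Markov's inequality, with probability at least $\frac34$ the output is within $\epsilon$ of a feasible point with $|\tau|>\frac12$. In that event the output has $|\tau|>\frac14$.

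Testing whether $|\tau|>\frac14$ therefore decides the instance with one-sided error. ∎

## 6. Conclusion

When the constraint Jacobian loses rank, a small KKT residual need not indicate stationarity. We have shown that geometric stationarity is nevertheless tractable when the rank deficiency is fixed and the error-bound exponent is below three. The sample complexity keeps its unconstrained order, the number of constraint oracle calls is logarithmic in $n$, and the remaining work is nearly linear in $n$. Removing either restriction makes the problem NP-hard.

We have not shown that our exponents of $\epsilon$ for the constraint oracle are optimal, and Theorem 5.2 does not cover $s=3$ with $\nu\le2$. The algorithm uses known problem constants and a global solver for the compressed subproblem, and we have not tested it numerically. An adaptive version with a practical subproblem solver remains to be developed.
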